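# Testing Reorientations of Symmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *reorientation* of a Boolean function is obtained by negating some of its variables. The reorientations of majority are the ±1-weight halfspaces. We ask how many queries are needed to test for the reorientations of an arbitrary symmetric function $g(x)=h(x_1+\cdots+x_n)$. The answer is $n/\ell^2$, up to a $\mathrm{poly}(\log n,1/\epsilon)$ factor and a constant factor in the distance parameter $\epsilon$. Here $\ell\le\sqrt n$ measures how far the argument of $h$ can be shifted, in steps of 4, before the function becomes far from both $g(x)$ and $g(-x)$. Every exponent between 0 and 1 occurs. For the function "the Hamming weight is divisible by 4" the complexity is constant if $n\equiv2\pmod 4$ and is $\Theta(n)$ otherwise. One step of the proof also solves the Shift Finding problem of Braverman et al. with $O(\log^2n)$ queries.

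## 1 Introduction

A function $g:\{-1,1\}^n\to\{-1,1\}$ is *symmetric* if $g(x)=h(\Sigma)$ for some $h$, where $\Sigma=x_1+\cdots+x_n$. Its *reorientations* are the functions $g_\sigma(x)=h(\sigma\cdot x)$ for $\sigma\in\{-1,1\}^n$, and we write $\mathcal R(g)$ for this class. A member of $\mathcal R(g)$ is a known function of the Hamming distance to an unknown center. Let $Q_\epsilon(g)$ be the least number of queries with which an adaptive algorithm can distinguish, with success probability $2/3$, the members of $\mathcal R(g)$ from the functions $\epsilon$-far from $\mathcal R(g)$.

Matulef, O'Donnell, Rubinfeld and Servedio [17] studied this problem for majority. They proved nonadaptive bounds of $\Omega(\log n)$ and $\sqrt n\cdot\mathrm{poly}(1/\epsilon)$, although the class of all halfspaces is testable with $\mathrm{poly}(1/\epsilon)$ queries [16]. Ron and Servedio [18] raised the nonadaptive lower bound to $n^{\Omega(1)}$ and gave an adaptive tester with $\mathrm{poly}(\log n,1/\epsilon)$ queries. The testers of [17, 18] are analyzed through degree-1 Fourier coefficients, which may all vanish for other symmetric functions.

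Several neighboring problems have also been studied. Symmetry is testable with a constant number of queries [15], as is isomorphism to a partially symmetric function under *permutations* of the variables [5]. Reorientations of symmetric functions can be recognized efficiently from a full truth table [1]. Recovering $\sigma$ from $g_\sigma$ is the Boolean hidden shift problem of quantum computing [8].

We ask what makes the reorientations of majority so much easier to test than to learn, and which other symmetric functions share this feature. We know of no earlier work on this question. The answer depends on one parameter. For even $d$ and uniform $x$, put
$$\rho(d)=\Pr[h(\Sigma+d)\ne h(\Sigma)],\qquad \bar\rho(d)=\Pr[h(\Sigma+d)\ne h(-\Sigma)].$$
The *slack* $\ell_\epsilon(g)$ is the least $|d|$ such that $4\mid d$ and $\min\{\rho(d),\bar\rho(d)\}>\epsilon$. If there is no such $d$ with $|d|\le\sqrt n$, the slack is $\sqrt n$. There is an absolute constant $C$ such that the following hold for every symmetric $g$ and every $1/n\le\epsilon\le1/C$.

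1. **Lower Bound.** $Q_\epsilon(g)=\Omega\big(n/(\ell_{C\epsilon}(g)^2\log n)\big)$.
2. **Upper Bound.** $Q_\epsilon(g)\le\big(n/\ell_{\epsilon/C}(g)^2\big)\cdot\mathrm{poly}(\log n,1/\epsilon)$.

In the following examples, $|x|$ is the number of coordinates equal to $1$, and $\tilde\Theta$ hides factors polylogarithmic in $n$.

**Corollary 1.** *In (a)–(c), let $\epsilon$ be a sufficiently small constant, depending on $k$ in (b).*

*(a) If $3\le b\le\sqrt n$ and $g(x)=(-1)^{\lfloor|x|/b\rfloor}$, then $Q_\epsilon(g)=\tilde\Theta(n/b^2)$.*

*(b) Fix $k\ge3$ and let $g(x)=1$ exactly when $k$ divides $|x|$. If $k=4$ and $n\equiv2\pmod4$, then $Q_\epsilon(g)=O(1)$. In all other cases $Q_\epsilon(g)=\Theta(n)$.*

*(c) If $g$ is symmetric and differs from majority on $o(\sqrt n)$ layers of the cube, then $Q_\epsilon(g)\le\mathrm{polylog}(n)$.*

*(d) For $n^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant, testing ±1-weight halfspaces requires $\Omega(1/(\epsilon^2\log n))$ queries.*

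**Techniques.** For the lower bound we show that giving a single variable some weight of at most $\ell+1$ moves $g$ far from $\mathcal R(g)$. Detecting that variable is as hard as multiparty set disjointness. This uses the communication method of [4], with a reduction like the one for frequency moments in [2].

For the upper bound we show that, unless $g$ is nearly periodic, polylogarithmically many queries to $g_\sigma$ reveal the *exact* value of $\sigma\cdot y$ for suitable sparse vectors $y$. The tester checks that these values come from a linear form whose coefficients are nearly all $\pm1$. The difficulty is that $h$ is arbitrary. Even in case (c), the layers on which $g$ passes from $-1$ to $1$ may carry any pattern, so a binary search may end at any of many sign changes.

We overcome this with a lemma on finding one's position in a known word. Its proof combines the halving algorithm [14] with the entropy argument of Kaimanovich and Vershik [13], and is close in spirit to almost-periodicity [9]. Shift finding in random words was studied in [3]. For an arbitrary word consisting of $n$ zeros, any $n$ bits, and $n$ ones, Braverman, Krauthgamer, Krishnan and Sapir [7] gave an $O(\sqrt n)$-query algorithm and asked whether $\mathrm{polylog}(n)$ queries suffice. Corollary 2 shows that they do; we are not aware of an earlier proof.

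## 2 Notation and Preliminaries

Distances are measured under the uniform distribution, and "$\epsilon$-far" means at distance more than $\epsilon$. We assume that $n$ exceeds a large absolute constant. Implied constants are absolute except in Corollary 1, and $\log$ is to base 2. We extend $h$ to all of $\mathbf Z$ in any fixed way; our results hold for every extension. A symmetric function is *$P$-periodic* if it depends only on $|x|\bmod P$. Congruence modulo $0$ means equality.

**Probability bounds.** Let $\Sigma_k$ be a sum of $k$ independent uniform signs, and let $\Delta=\sqrt{n/\ln n}$.

**Fact 1.** *Let $n-n/\ln n\le k\le n$, $|d|\le10\Delta$ and $d\equiv n-k\pmod2$. For every $E\subseteq\mathbf Z$, each of $\Pr[\Sigma_k+d\in E]$ and $\Pr[\Sigma\in E]$ is at most a constant times the other, plus $n^{-2}$.*

Indeed, by Stirling's formula the two mass functions are within a constant factor of each other on $|v|\le3\sqrt{n\ln n}$, and Hoeffding's bound handles the rest.

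In particular, for $d'\equiv d\pmod 2$, the quantities $\Pr[h(\Sigma_k+d)\ne h(\Sigma_k+d')]$ and $\rho(d'-d)$ bound each other in this sense. So for even $d,d'$ with $|d|\le10\Delta$,
$$\rho(-d)=O(\rho(d)+n^{-2}),\qquad\rho(d+d')=O(\rho(d)+\rho(d')+n^{-2}).\tag{1}$$

**Lemma 1.** *Let $\delta\ge n^{-2}$. If $8\mid d$ and $|d|<2\min\{\ell_\delta(g),\Delta\}$, then $\rho(d)=O(\delta)$.*

*Proof.* If $\rho(d/2)\le\delta$ or $\rho(-d/2)\le\delta$, use (1). Otherwise $\bar\rho(d/2)$ and $\bar\rho(-d/2)$ are both at most $\delta$. Then $\Pr[h(\Sigma-d/2)\ne h(\Sigma+d/2)]\le2\delta$, and Fact 1 applies. □

**Results from the literature.** We use the following three statements.

**Theorem 1 ([11, 12]).** *Suppose $k\ge2$ players hold subsets of $[n]$. They are promised that the sets are either pairwise disjoint, or all contain one common element and are otherwise pairwise disjoint. Any randomized blackboard protocol that decides which case holds, with probability $2/3$, uses $\Omega(n/k)$ bits.*

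**Theorem 2 ([6]).** *Let $\Lambda$ be a map between finite abelian groups. If $\Lambda$ is $1/10$-far from every homomorphism, then $\Lambda(v)+\Lambda(v')\ne\Lambda(v+v')$ for a constant fraction of pairs $v,v'$. If $\Lambda$ is $1/10$-close to a homomorphism $\lambda$, then for every $v$ we have $\Pr_{v'}[\Lambda(v+v')-\Lambda(v')=\lambda(v)]\ge4/5$.*

We call the two resulting procedures the *linearity test* and *self-correction*.

**Fact 2 ([10]).** *A word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$.*

## 3 An $\Omega(n/(\ell^2\log n))$ Lower Bound for Testing Reorientations

**Theorem 3.** *There is a constant $C$ such that $Q_\epsilon(g)=\Omega(n/(\ell_{C\epsilon}(g)^2\log n))$ for every symmetric $g$ and every $1/n\le\epsilon\le1/C$.*

The hard functions have one heavy variable. For odd $D$, let
$$f_D(x)=h(Dx_1+x_2+\cdots+x_n).$$
We need to know that some $f_D$ with small $D$ is far from the class, and that such a function is hard to detect.

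**Lemma 2.** *If $\ell=\ell_{C\epsilon}(g)\le\Delta$, then $f_D$ is $\epsilon$-far from $\mathcal R(g)$ for some odd $D$ with $3\le D\le\ell+1$.*

**Lemma 3.** *If $D\ge3$ is odd and $f_D$ is $\epsilon$-far from $\mathcal R(g)$, then $Q_\epsilon(g)=\Omega(n/(D^2\log n))$.*

These lemmas give Theorem 3 when $\ell\le\Delta$. When $\ell>\Delta$ it suffices to show that one query is needed. This holds because, by counting, some function is $1/4$-far from $\mathcal R(g)$.

### 3.1 Proof of Lemma 2.

Suppose that each of these $f_D$ is $\epsilon$-close to a reorientation.

We first treat shifts by multiples of 8. Let $f_D$ be $\epsilon$-close to $g_\sigma$. The bijection $(x_1,x_2)\mapsto(\sigma_1\sigma_2x_2,\sigma_1\sigma_2x_1)$ preserves $g_\sigma$, so it changes $f_D$ with probability at most $2\epsilon$. It moves half of the inputs. On these it exchanges the arguments $\Sigma_{n-2}\pm(D-1)$ if $\sigma_1=\sigma_2$, and the arguments $\Sigma_{n-2}\pm(D+1)$ otherwise. By Fact 1,
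$$\min\{\rho(2D-2),\rho(2D+2)\}=O(\epsilon).$$
Thus, of any two consecutive terms of $0,4,8,\dots,2\ell+4$, at least one has $\rho=O(\epsilon)$. So for $4\le4k\le2\ell$, either $\rho(4k)=O(\epsilon)$ or both $\rho(4k-4)$ and $\rho(4k+4)$ are $O(\epsilon)$. In either case (1) gives
$$\rho(\pm8k)=O(\epsilon).\tag{2}$$

Next we treat the shift by 4. By (2) and Fact 1, $f_5(x)=h(\Sigma+4x_1)$ is $O(\epsilon)$-close to the symmetric function $h(\Sigma+4)$. Hence $h(\Sigma+4)$ is $O(\epsilon)$-close to some $g_\sigma$. If $\sigma$ is a constant vector, this says that
$$\min\{\rho(4),\bar\rho(4)\}=O(\epsilon).\tag{3}$$
Otherwise, swap two variables $x_i,x_j$ with $\sigma_i\ne\sigma_j$. This preserves $h(\Sigma+4)$, so it changes $g_\sigma$ with probability $O(\epsilon)$. When $x_i\ne x_j$ it exchanges the arguments $\Sigma_{n-2}\pm2$. So $\rho(4)=O(\epsilon)$, and (3) holds again.

By (2) and Fact 1, each of $h(\Sigma+\ell)$ and $h(\Sigma-\ell)$ is $O(\epsilon)$-close to $h(\Sigma)$ or to $h(\Sigma+4)$. With (3), we get $\min\{\rho(d),\bar\rho(d)\}=O(\epsilon)$ for both $d=\ell$ and $d=-\ell$. For large $C$ this contradicts the definition of $\ell$. □

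### 3.2 Proof of Lemma 3.

Take an instance of Theorem 1 with $k=(D+1)/2$ players. Let $c_i$ be the number of sets containing $i$, and put $a_i=2c_i-1$ and $f(x)=h(a\cdot x)$.

If the sets are disjoint, then $f\in\mathcal R(g)$. Otherwise $f$ is obtained from $f_D$ by permuting and negating variables. These operations preserve $\mathcal R(g)$, so $f$ is $\epsilon$-far from it.

The players simulate a tester. To answer a query $x$, each announces the sum of the $x_i$ over their own set, for a total of $O(k\log n)$ bits. Therefore $Q_\epsilon(g)\cdot k\log n=\Omega(n/k)$. □

## 4 A Nearly Optimal Algorithm for Testing Reorientations

**Theorem 4.** *There is a constant $C$ such that for every symmetric $g$ and every $0<\epsilon<1/2$,*
$$Q_\epsilon(g)\le\frac{n}{\ell_{\epsilon/C}(g)^2}\cdot\mathrm{poly}(\log n,1/\epsilon).$$

The algorithm rests on the next theorem, which recovers exact linear measurements of $\sigma$ from the one-bit answers of $g_\sigma$.

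**Theorem 5.** *Let $0<\delta<1$ and $A=\lceil(\log n)/\delta\rceil$, and let $r$ be an integer with $2A\le r\le\sqrt n/A^7$. Suppose $g$ is $\delta$-far from every $P$-periodic symmetric function with $1\le P\le4r$. Then there is a randomized algorithm making $\mathrm{poly}(A)$ queries with the following guarantee. Suppose its oracle is $g_\sigma$ with $\sigma_1=1$, and its input $y\in\{-1,0,1\}^n$ has at most $r^2$ nonzero entries and satisfies $|\sigma\cdot y|<r$. Then it outputs $\sigma\cdot y$ with probability at least $2/3$.*

We prove the lemma on words in Section 4.1, Theorem 5 in Section 4.2, and Theorem 4 in Section 4.3.

### 4.1 Finding a Shift in a Known Word.

**Lemma 4.** *Let $1\le R\le n$, and let $W:\mathbf Z\to\{-1,1\}$ take each value on at least a $\tau$ fraction of the integers in $[-R,R]$. Then there are an integer $p\ge2$ and a decision tree of depth $O(\tau^{-1}\log^5n)$ that computes $t\bmod p$ for every integer $t\in[-R,R]$. The tree probes only values $W(t+d)$ with $|d|=O(R\log^2n)$.*

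*Proof.* Choose an integer $K=O(\log n)$ with $\ln(2KR+1)\le K/200$. Put $T=K\lceil1+\log(2R)\rceil$ and $\beta=\tau/(8T^2)$.

For a given $p\ge2$, consider the following greedy strategy. Among the shifts consistent with the answers so far, list the ordered pairs $(t,t')$ with $t\not\equiv t'\pmod p$. If there are none, we know $t\bmod p$. Otherwise let $\nu$ be the common marginal of a uniformly random pair from the list. Make a probe $d$, with $|d|\le(2T+2)R$, for which both answers have $\nu$-probability at least $\beta$.

Each such probe removes at least a $\beta$ fraction of the pairs. So the strategy finishes within $O(\beta^{-1}\log n)$ probes, unless it gets stuck because no such probe exists. Suppose for contradiction that it can get stuck for every $p\ge2$, and let $\nu_p$ be the marginal at a point where it does.

*Each $\nu_p$ yields an almost-period.* Let $S_k$ be the sum of $k$ independent draws from $\nu_p$. Measuring entropy in nats, $H(S_K)\le\ln(2KR+1)$. So for some $k<K$,
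$$\mathbf E_{t\sim\nu_p}\,\mathrm{KL}(S_k+t\,\|\,S_{k+1})=H(S_{k+1})-H(S_k)\le1/200.$$
By the inequalities of Pinsker and Jensen, $\mathbf E_t\,d_{TV}(S_k+t,S_{k+1})\le1/20$. Averaging over the list, some pair has $d_{TV}(S_k+t,S_k+t')\le1/10$. Write $S^{(p)}=S_k$ and $q_p=|t-t'|$. Then
$$1\le q_p\le2R,\qquad p\nmid q_p,\qquad d_{TV}(S^{(p)},S^{(p)}+q_p)\le1/10.$$

*Combining the almost-periods.* Select $q_2$. While the gcd $G$ of the selected numbers exceeds 1, select $q_G$ as well. The gcd at least halves each time, so at most $1+\log(2R)$ numbers are selected. Let $S$ be the sum of independent copies of the corresponding variables $S^{(p)}$. Then $S$ is a sum of at most $T$ independent draws, $|S|\le TR$, and $d_{TV}(S,S+q)\le1/10$ for every selected $q$.

Fix $d$ with $|d|\le(T+2)R$. Because the strategies were stuck, resampling any one draw changes $W(d+S)$ with probability at most $2\beta$. Resampling all of them in turn shows that there is a value $\bar W(d)$ with
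$$\Pr[W(d+S)\ne\bar W(d)]\le2\beta T<1/4.\tag{4}$$
The bound on total variation now forces $\bar W(d+q)=\bar W(d)$ for every selected $q$, whenever both sides are defined. By Fact 2, $\bar W$ is constant.

Sum (4) over $|d|\le(T+2)R$. For every outcome of $S$ the points $d+S$ cover $[-R,R]$, so the left sides add up to at least $\tau(2R+1)$. The bounds $2\beta T$ add up to at most $2\beta T(T+2)(2R+1)<\tau(2R+1)$, a contradiction. □

**Corollary 2.** *Let $W:\mathbf Z\to\{-1,1\}$ be a known word that equals $-1$ at all sufficiently negative arguments and $1$ at all sufficiently positive ones. An unknown $t\in[-n,n]$ can be found deterministically with $O(\log^2n)$ probes $W(t+d)$.*

*Proof.* Run the greedy strategy with $R=n$, $p=2n+1$, $\beta=1/(9K)$, and no restriction on $d$. If it gets stuck, take $S=S^{(p)}$ above. Since $2\beta K<1/4$, we obtain a word $\bar W$ with period $q_p$ on all of $\mathbf Z$. This is impossible, because $\bar W$ agrees with $W$ far out in both directions. □

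### 4.2 Proof of Theorem 5.

We restrict $g_\sigma$ so that only $\mathrm{poly}(A)$ unknown bits matter. We then show that some query remains informative for as long as $\sigma\cdot y$ is uncertain.

**Blocks.** Let $m=A^{12}$, $r_j=A2^j$ and $Y=\mathrm{supp}(y)\setminus\{1\}$. Let $J$ be the largest integer with $m(1+4+\cdots+4^J)\le n/2$, so that $3n/(32m)<4^J\le n/(2m)$. Let $j^*=\lceil\log(r/A)\rceil$. Then $1\le j^*\le J$ and $r\le r_{j^*}<2r$.

Partition $[n]$ into blocks, arranged in levels $0,\dots,J$, as follows.

- Level $j$ has $m$ blocks of size $4^j$. The first block on level 0 is $\{1\}$.
- The set $Y$ is one more block on level $j^*$.
- The remaining coordinates are cut into as few blocks of size at most $4^J$ as possible, and these go on level $J$.

Each level has at most $13m$ blocks. Let $I$ index all the blocks, and let $I_j$, $I_{\le j}$ and $I_{>j}$ index those on the indicated levels.

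Choose $x\in\{-1,1\}^n$ with $x_1=1$, with $x=y$ on $Y$, and uniformly elsewhere. Let $a_i$ be the sum of $\sigma_kx_k$ over the coordinates $k$ of block $i$. For $w\in\{0,1\}^I$, negate $x$ on the blocks with $w_i=0$ and query the oracle. The answer is
$$f_a(w)=h\Big(2\,a\cdot w-\sum_ia_i\Big).$$
Since $\sigma\cdot y=y_1+a_Y$, it suffices to find $a_Y$.

Fix a small absolute constant $c_0>0$. Call $a\in\mathbf Z^I$ *regular* if it satisfies the following conditions.

- The entries on level 0 are $\pm1$, the first of them is $1$, and $\sum_ia_i\equiv n\pmod2$.
- On each level $j$, all entries have $|a_i|\le r_j$, and at least $c_0m$ of them have $2^{j-1}\le|a_i|\le2^j$.
- $\big|\|a\|_2^2-n\big|\le n/A$.

Our vector is regular with probability $1-o(1)$. The first condition always holds. For the second, $|a_Y|\le r$ by assumption. Also $\Pr[2^{j-1}\le|\Sigma_{4^j}|\le2^j]$ is positive for each $j$ and has a positive limit, so Hoeffding's bound gives the rest. For the third, the sum of $a_i^2$ over the blocks other than $Y$ has mean $n-|Y|$ and variance at most $2\cdot4^Jn\le n^2/m$, while $|Y|$ and $a_Y^2$ are at most $n/A^{14}$.

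**Lemma 5.** *Let $a$ be regular and $0\le j\le J$. Let $X=\sum_{i\in I_{\le j}}a_iw_i$ for uniform $w$, with mean $c$ and standard deviation $s$.*

*(i) $\Omega(A^62^j)\le s\le O(A^72^j)$, $s\le\sqrt n$, and $\Pr[|X-c|>As]=n^{-\omega(1)}$.*

*(ii) $X$ takes every integer value within $c_0m2^{j-2}$ of $c$.*

*(iii) For every integer $v$, $\Pr[X=v]=\frac1{s\sqrt{2\pi}}e^{-(v-c)^2/2s^2}\pm O(1/(A^4s))$.*

*(iv) Let $1\le P\le4r_j$ and $|d|\le2r_j$. Each residue class modulo $P$ has probability $\Omega(1/P)$. The law of $X+d$ given $X\equiv v\pmod P$ and the law of $X$ given $X\equiv v+d\pmod P$ are at total variation distance $o(1)$.*

*(v) If $j=J$, then $d_{TV}(2X-\sum_ia_i,\ \Sigma)=O(1/A)$.*

*Proof.* Part (i) follows from regularity and Hoeffding's bound, since $A\ge\log n$.

For (ii), list the numbers $|a_i|$ level by level. Each is at most one more than the sum of its predecessors, so their subset sums fill an interval of integers. Its length is at least $c_0m2^{j-1}$.

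For (iii), the characteristic function of $X-c$ is $\phi(\xi)=\prod_i\cos(a_i\xi/2)$. Put $\xi_0=A/(\sqrt m\,2^j)$. If $|\xi|\le\xi_0$, then $\sum_ia_i^4\xi^4=O(A^8/m)$, so
$$\phi(\xi)=e^{-s^2\xi^2/2}(1+O(A^{-4})).$$
If $\xi_0\le|\xi|\le\pi$, take the largest $k\le j$ with $2^k|\xi|\le\pi$. The entries on level $k$ with magnitude in $[2^{k-1},2^k]$ give $|\phi(\xi)|\le e^{-\Omega(m4^k\xi^2)}\le e^{-\Omega(A^2)}$. Since $s\xi_0=\Omega(A)$, Fourier inversion proves (iii).

For (iv), note that $P$ and $|d|$ are $O(s/A^5)$. The bound $\Omega(1/P)$ follows from (iii). Also by (iii), the mass functions of $X$ and $X+d$ differ by $O(1/(A^4s))$ at each point. A residue class has $O(As/P)$ points within $2As$ of $c$, so the total difference on the class is $O(1/(A^3P))$. Dividing by the mass of the class proves (iv).

For (v), the binomial distribution satisfies the estimate in (iii) with variance $n/4$, while $s^2=(1\pm1/A)n/4$. Align the means and sum the differences over the points within $2As$ of the mean. The error terms contribute $O(A^{-3})$, and the two Gaussian terms differ by $O(1/A)$ in total. □

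Let $\gamma=A^{-24}$. Call a distribution $\mu$ on regular vectors *flat* if there is a function $b:\{0,1\}^I\to\{-1,1\}$ such that $\Pr_{a\sim\mu}[f_a(w)\ne b(w)]\le\gamma$ for every $w$.

**Lemma 6.** *Under the hypotheses of Theorem 5, every flat $\mu$ gives probability at least $9/10$ to a single value of $a_Y$.*

*Proof.* We construct sets of regular vectors $V_0\supseteq\cdots\supseteq V_J$ and integers $0\le P_j\le2r_j$, with $P_{j+1}$ dividing $P_j$. They will satisfy:

(a) $\mu(V_j)\ge1-(j+1)/(10A)$.

(b) All members of $V_j$ agree modulo $P_j$ on $I_{\le j}$.

(c) On every nonempty $j$-cell of modulus $P_j$, the mean of $b$ has absolute value at least $1-(j+1)/A^2$.

Here, for $z\in\{0,1\}^{I_{>j}}$, $v\in\mathbf Z$ and $P$ dividing $P_j$, the corresponding *$j$-cell of modulus $P$* is
$$\mathcal C(z,v,P)=\Big\{(w,z):\ w\in\{0,1\}^{I_{\le j}},\ \sum_{i\in I_{\le j}}a_iw_i\equiv v\pmod P\Big\},$$
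where $a\in V_j$. By (b), the choice of $a$ does not matter. Since $J+1\le A$, condition (a) keeps the mass at least $9/10$.

When $P_j=0$, condition (c) follows from the other two. Each $f_a$ with $a\in V_j$ is then constant on a given cell, and by averaging one of them agrees with $b$ on all but a $2\gamma$ fraction of that cell.

**Level 0.** Suppose that $b(w)\ne b(w\oplus e_i\oplus e_{i'})$ for some $w$ and distinct $i,i'\in I_0$. Let $V_0$ consist of the $a$ for which $f_a$ agrees with $b$ at $w$ and at all points $w\oplus e_i\oplus e_k$ with $k\in I_0\setminus\{i\}$. Then $\mu(V_0)\ge1-m\gamma$.

For $a\in V_0$, the flips of $i$ and $i'$ must move $a\cdot w$ in the same direction. Consequently the flip of $k$ moves it in that direction exactly when $b(w\oplus e_i\oplus e_k)\ne b(w)$. This determines every product $a_ia_k$ on level 0. Since the first entry is 1, it determines the whole level, and we take $P_0=0$.

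If there are no such $w,i,i'$, then $b$ depends on the level-0 bits only through their parity. We take $P_0=2$ and let $V_0$ contain all regular vectors.

**From level $j$ to level $j+1$.** Let $X,c,s$ be as in Lemma 5 for level $j$ and one fixed member of $V_j$. Let $B(z,v,P)$ be the mean of $b$ on $\mathcal C(z,v,P)$. Call a cell *bad for $a$* if $f_a$ and $b$ differ on more than $1/20$ of it. By Markov's inequality, a fixed cell is bad with $\mu$-probability at most $20\gamma$.

Let $z'$ be obtained from $z$ by flipping a bit $i\in I_{j+1}$. Put $d(a)=a_i$ if $z_i=0$, and $d(a)=-a_i$ otherwise. Let $a\in V_j$, and let $0\le P\le2r_{j+1}$ divide $P_j$. If the two cells below are nonempty and neither is bad for $a$, then
$$|B(z',v,P)-B(z,v+d(a),P)|\le1/4.\tag{5}$$
Indeed, the means of $f_a$ on these cells are equal if $P=0$, and otherwise differ by $o(1)$ by Lemma 5(iv).

Define the word $W_z(v)=\mathrm{sgn}\,B(z,v,P_j)$, with value 1 if the cell is empty. We maintain a set $V\subseteq V_j$ and a positive divisor $P$ of $P_j$ such that the members of $V$ agree modulo $P$ on $I_{j+1}$. Initially $V=V_j$ and $P=1$.

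Put $R=2\lceil As/P\rceil$, which is at most $n$. We *refine* if $P\le2r_{j+1}$ and there are $z$ and $v_0$, with $|v_0-c|\le P$, such that the word
$$k\mapsto W_z(v_0+kP)\tag{6}$$
takes each value on at least an $A^{-4}$ fraction of $[-R,R]$. Otherwise we stop.

*Refining.* Apply Lemma 4 to the word (6). This gives a modulus $p\ge2$ and a tree of depth $q=O(A^9)$. Fix $i\in I_{j+1}$, with $z'$ and $d(a)$ as above. Let $d_0$ be the value of $d$ at one member of $V$. Every $a\in V$ then has $d(a)=d_0+k(a)P$ for an integer $k(a)$ with $|k(a)|\le2r_{j+1}/P\le R/2$.

Choose a uniform integer $t\in[-R/2,R/2]$ and run the tree twice.

- In the first run, answer probe $k$ with $W_{z'}(v_0-d_0+(t+k)P)$.
- In the second run, answer probe $k$ with $W_z(v_0+(k(a)+t+k)P)$.

All these arguments are within $O(A^3s)=O(A^{10}2^j)$ of $c$, so the cells are nonempty by Lemma 5(ii). The first run does not depend on $a$. The second outputs $k(a)+t\bmod p$. For the same probe, the two arguments differ by $d(a)$. So by (5) and (c), the runs coincide unless one of them meets a cell that is bad for $a$.

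Over $a\sim\mu$ and $t$, the first run meets a bad cell with probability at most $20q\gamma$. The same bound holds for the run on any fixed shift of the word (6). For each $a\in V$, the shift $k(a)+t$ takes each value in $[-R,R]$ with probability at most $1/(R+1)$. Hence the probability that $a\in V$ and the second run meets a bad cell is at most $40q\gamma$.

Fixing the best $t$, we see that $k(a)\bmod p$ is constant on $V$ outside a set of mass at most $60q\gamma$. Delete this set for each $i\in I_{j+1}$, and replace $P$ by $pP$.

The new modulus still divides $P_j$. This is trivial if $P_j=0$. Otherwise the word (6) has period $P_j/P\le R$. The tree then gives the same output on the shifts $0$ and $P_j/P$, so $p$ divides $P_j/P$.

*Stopping.* Each refinement at least doubles $P$, so there are at most $A$ of them. Together they delete mass $O(Amq\gamma)=O(A^{-2})$. The final set $V_{j+1}=V$ therefore satisfies (a).

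If we stop with $P>2r_{j+1}$, then $P_j=0$ and the members of $V$ agree exactly on $I_{j+1}$. We take $P_{j+1}=0$.

Otherwise we take $P_{j+1}=P$. Condition (b) holds, and it remains to prove (c). For any $z$ and any $v_0$ with $|v_0-c|\le P$,
$$B(z,v_0,P)=\mathbf E\big[B(z,X,P_j)\ \big|\ X\equiv v_0\ (\mathrm{mod}\ P)\big].$$
Since we stopped, the word (6) takes its minority value at only $O(A^{-4}R)$ positions in $[-R,R]$. By Lemma 5, each position has conditional probability $O(P/s)$, and the positions outside $[-R,R]$ have total conditional probability $n^{-\omega(1)}$. So every $j$-cell of modulus $P$ satisfies
$$|B(z,v_0,P)|\ge1-(j+1)/A^2-O(A^{-3})\ge1-(j+2)/A^2.$$

A $(j+1)$-cell of modulus $P$ is a disjoint union of such $j$-cells, one for each setting of the bits in $I_{j+1}$. If two settings differ in one bit, choose $a\in V$ for which neither of the two cells is bad. By (5), their means have the same sign. Hence all the means have the same sign, and (c) follows.

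**The top level.** Suppose $P_{j^*}\ne0$. Then $1\le P_J\le2r_{j^*}<4r$. Choose $a\in V_J$ such that $f_a$ is $2\gamma$-close to $b$. By (c), $f_a$ is $O(1/A)$-close to a function of $a\cdot w\bmod P_J$. By Lemma 5(v), $g$ is then $O(1/A)$-close to a $P_J$-periodic symmetric function. Since $1/A\le\delta/\log n$, this contradicts the hypothesis on $g$.

So $P_{j^*}=0$, and $a_Y$ is constant on $V_{j^*}$. □

*Proof (of Theorem 5).* Let $a$ be drawn from any known distribution on regular vectors. While the posterior distribution is not flat, query a point where both answers have probability more than $\gamma$. Then output the most likely value of $a_Y$. By Lemma 6, this is correct with probability at least $9/10$.

Each answer has conditional entropy at least $\gamma$ bits. The transcript is a function of $a$, whose entropy is at most $|I|\log(2n+1)$. So the expected number of queries is at most $|I|\log(2n+1)/\gamma=\mathrm{poly}(A)$. Stopping after 100 times this many queries leaves success probability at least $0.89$.

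By the minimax theorem, a single distribution over decision trees of this depth succeeds with probability at least $0.89$ on every regular $a$. Our vector is regular with probability $1-o(1)$, and the theorem follows. □

### 4.3 A Tester for Reorientations.

We first handle the periodic functions that Theorem 5 leaves out.

**Lemma 7.** *There is a constant $c_1>0$ with the following property. Let $h_0$ have period 8, and suppose that for some $\omega\in\{-1,1\}$ we have $h_0(v+4)=h_0(\omega v)$ for all $v\equiv n\pmod2$. Let $g_0(x)=h_0(\Sigma)$. Then $O(\epsilon^{-1}\log(1/\epsilon))$ queries suffice to distinguish functions $c_1\epsilon$-close to $\mathcal R(g_0)$ from functions $\epsilon/2$-far from it.*

*Proof.* If $h_0(v+4)=h_0(v)$ for all such $v$, then $g_0$ is constant or is parity up to sign. In that case $\mathcal R(g_0)$ has at most two members, and we estimate the distance to each.

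Otherwise $\omega=-1$, and $h_0(v_0+4)\ne h_0(v_0)$ for some $v_0\equiv n\pmod 2$. Let $\sigma$ equal $-1$ exactly on $S\subseteq\{2,\dots,n\}$, and let $\chi_S(x)=\prod_{i\in S}x_i$. Then
$$\sigma\cdot x\equiv\Sigma-2|S|+2-2\chi_S(x)\pmod8.$$
Replacing $\sigma$ by $-\sigma$ has the same effect as adding 4 to the argument of $h_0$. So $\mathcal R(g_0)$ consists exactly of the functions
$$f_{\kappa,S}(x)=h_0(\Sigma-2\kappa+2-2\chi_S(x)),\qquad\kappa\in\mathbf Z_4,\quad\kappa\equiv|S|\pmod2.$$

For each $\kappa$, define $F_\kappa(x_2,\dots,x_n)$ as follows. Choose $x_1$ so that $\Sigma-2\kappa\equiv v_0\pmod4$. Return $1$ if $f(x)=h_0(\Sigma-2\kappa)$, and $-1$ otherwise. If $f$ is $\eta$-close to $f_{\kappa,S}$, then $F_\kappa$ is $2\eta$-close to $\chi_S$.

Run a constant number of linearity tests on $F_\kappa$. If they pass, we may assume that $F_\kappa$ is $1/10$-close to a unique $\chi_S$, which we evaluate by self-correction with $O(\log(1/\epsilon))$ repetitions. Check that $\chi_S(-1,\dots,-1)=(-1)^\kappa$. Then check that $f$ and $f_{\kappa,S}$ disagree on at most an $\epsilon/4$ fraction of $O(1/\epsilon)$ random points. Accept if some $\kappa$ passes all the checks. Correctness follows from Theorem 2 and Chernoff bounds. □

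Now let $\delta=\epsilon/C$, $\ell=\ell_\delta(g)$ and $A=\lceil(\log n)/\delta\rceil$. Put
$$r=\lfloor\ell/A^7\rfloor,\qquad L=\lfloor r^2/A^2\rfloor,$$
and let $N$ be the power of two in $(8n^2,16n^2]$. We represent residues modulo $N$ in $(-N/2,N/2]$.

The procedure below is used when $\ell>A^{10}$ and Theorem 5 applies. Split $[n]$ recursively into nearly equal halves, down to singletons. In the resulting tree each node has at least a third of the size of its parent. The *pieces* are the maximal nodes of size at most $L$. Each has size more than $L/3$.

> **Reorientation-Test** (inputs are $g$, $\epsilon$, and black-box access to $f$)
>
> 1. Negate each of the variables $x_2,\dots,x_n$ of $f$ independently with probability $1/2$. Amplify the algorithm of Theorem 5 to error $n^{-10}$ and fix its coins at random. Let $M(y)$ be its output on input $y$ with oracle $f$.
> 2. For each piece $\Pi$ and $v\in\mathbf Z_N^\Pi$, define $\Lambda_\Pi(v)=\sum_k2^kM(v^{(k)})\bmod N$, where $v=\sum_k2^kv^{(k)}$ is the coordinatewise binary expansion. Run $O(\log n)$ linearity tests on each $\Lambda_\Pi$, and reject if one fails. Let $v\mapsto a_\Pi\cdot v$ be the homomorphism nearest to $\Lambda_\Pi$, and let $a$ be the concatenation of the $a_\Pi$. From now on, evaluate these homomorphisms by self-correction with $O(\log n)$ repetitions.
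> 3. For each piece $\Pi$, draw $O(\log n)$ uniform vectors $v\in\{0,1\}^\Pi$. Reject unless each residue $a_\Pi\cdot v$ lies in $[-n,n]$ and has the parity of $\sum_iv_i$.
> 4. Draw $O(n/L)$ uniform coordinates $i$. For each node $S$ on the path from $\{i\}$ up to its piece, estimate $\|a_S\|_2^2$ within a factor $1\pm1/4$. Reject if an estimate exceeds $2|S|$.
> 5. Draw $O(1/\epsilon)$ uniform points $x$ and compute $a\cdot x$ piece by piece. Accept if $f(x)=h(a\cdot x)$ at all of them, and reject otherwise.

Step 4 uses the estimator of [2]. For uniform signs $x$, the variable $(a_S\cdot x_S)^2$ has mean $\|a_S\|_2^2$ and variance at most $2\|a_S\|_2^4$. A median of means of $O(\log n)$ samples therefore fails with probability at most $n^{-5}$.

*Proof (of Theorem 4).* If $\ell\le A^{10}$, query $O(n/\epsilon)$ random points and accept if some reorientation is consistent with the answers. A union bound over the $2^n$ reorientations shows that this is a tester, and its cost is within the claimed bound.

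So assume $\ell>A^{10}$. Then $A\le n^{1/20}$, $A^3\le r\le\sqrt n/A^7$, and $32r<\min\{\ell,\Delta\}$.

**Case 1: $g$ is $\delta$-close to a $P$-periodic symmetric function with $P\le4r$.** Write this function as $h'(\Sigma)$, where $h'$ has period $2P$. By Lemma 1 and Fact 1,
$$\Pr[h'(\Sigma+8k)\ne h'(\Sigma)]=O(\delta)\qquad(0\le k<P).$$
For uniform $k$, the residue of $\Sigma+8k$ is uniform on its coset of the subgroup $\langle8\rangle$ of $\mathbf Z_{2P}$. Let $h_0$ take the majority value of $h'$ on each coset. Wherever $h'\ne h_0$, at least half of the choices of $k$ give a disagreement. So $h_0$ has period 8, and $g_0=h_0(\Sigma)$ is $O(\delta)$-close to $g$.

Since $\ell>4$, Fact 1 gives $\Pr[h_0(\Sigma+4)\ne h_0(\omega\Sigma)]=O(\delta)$ for some sign $\omega$. Each of the four possible residues of $\Sigma$ modulo 8 has probability $1/4\pm o(1)$. For large $C$, it follows that $h_0(v+4)=h_0(\omega v)$ for all $v\equiv n\pmod2$. Corresponding reorientations of $g$ and $g_0$ are $O(\delta)$-close, so Lemma 7 gives the tester.

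**Case 2: there is no such periodic function.** Theorem 5 applies. We show that **Reorientation-Test** accepts each $g_\sigma$ with $\sigma_1=1$, and rejects each function $\epsilon$-far from $\mathcal R(g)$, with probability at least $9/10$. The full tester runs it on $f(x)$ and on $f(-x)$, and accepts if either run does.

The procedure evaluates $M$ at $O(A^4n/L)=O(n)$ points. Since $L=\Omega(\ell^2/A^{16})$, it makes $(n/\ell^2)\cdot\mathrm{poly}(A)$ queries.

*Completeness.* After Step 1 the signs $\sigma_2,\dots,\sigma_n$ are uniform. The arguments of $M$ can all be drawn in advance, independently of $\sigma$ and of the coins of $M$. Each argument $y$ is supported in one piece, so $|\sigma\cdot y|<r$ except with probability $e^{-\Omega(A^2)}$. Hence, with probability $1-o(1)$, every evaluation returns $\sigma\cdot y$. Every check then passes, unless an estimate in Step 4 fails.

*Soundness.* Let $f$ be $\epsilon$-far from $\mathcal R(g)$, and fix the choices in Step 1. If some $\Lambda_\Pi$ is $1/10$-far from all homomorphisms, Step 2 rejects with probability $1-o(1)$. Otherwise $a$ is well defined, and with probability $1-o(1)$ all self-corrections are right.

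Suppose some $a_i$ is even or has $|a_i|>2n$. Of two vectors $v$ that differ only in coordinate $i$, at least one fails Step 3, so that step rejects with probability $1-o(1)$. We may therefore assume that every $a_i$ is odd and has magnitude at most $2n$. Since $N>8n^2$, Steps 4 and 5 compute their inner products exactly as integers.

Call a node $S$ contained in a piece *heavy* if $\|a_S\|_2^2>4|S|$, and let $U$ be the union of the heavy nodes. If $|U|\ge L/3$, Step 4 rejects with probability at least $0.99$. So assume $|U|<L/3$. Then no piece is heavy, and each maximal heavy node $S$ has a parent in the same piece that is not heavy. This gives $\|a_S\|_2^2\le12|S|$, and hence $\|a_U\|_2^2\le4L$. Every $i$ with $a_i\ne\pm1$ lies in $U$, because $a_i^2\ge9$.

Choose $\sigma_i\in\{-1,1\}$ with $\sigma_i\equiv a_i\pmod4$, and put $e=a-\sigma$. The vector $e$ is supported on $U$ and has $\|e\|_2^2\le16L$. Its entries are multiples of 4, so there is an $e_0\in\{0,4\}$ with $e\cdot x\equiv e_0\pmod8$ for all $x\in\{-1,1\}^n$.

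By Hoeffding's bound, $|e\cdot x|\le r$ and $|\sigma_U\cdot x_U|\le r$ except with probability $n^{-\omega(1)}$. Condition on such an $x_U$. Then $\sigma\cdot x$ is distributed as $\Sigma_{n-|U|}+\sigma_U\cdot x_U$, so Fact 1 and Lemma 1 give
$$\Pr[h(a\cdot x)\ne h(\sigma\cdot x+e_0)\mid x_U]=O\big(\rho(e\cdot x-e_0)+n^{-2}\big)=O(\delta).$$
Since $\ell>4$, the function $h(\sigma\cdot x+e_0)$ is $\delta$-close to $g_\sigma$ or to $g_{-\sigma}$. Thus $h(a\cdot x)$ is $O(\delta)$-close to $\mathcal R(g)$. For large $C$ it is therefore $\epsilon/2$-far from $f$, and Step 5 rejects with probability at least $0.99$. □

### 4.4 Proof of Corollary 1.

In (a) and (b) we extend $h$ periodically.

(a) A shift by $d$ changes the value only if $|x|$ is within $|d|/2$ of a multiple of $b$. This has probability $O(|d|/b)$, so the slack is $\Omega(b)$ and Theorem 4 gives the upper bound.

The lower bound is trivial if $b>\Delta/20$. Otherwise take a multiple $d$ of 8 in $[b,3b]$. Adding $d/2$ to $|x|$ changes the value on at least half of the residues modulo $2b$, so $\rho(d)\ge1/2-o(1)$. Lemma 1 gives $\ell_{C\epsilon}(g)\le d/2$, and Theorem 3 applies.

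(b) If $k\ne4$, then $\rho(8)=2/k\pm o(1)$, and Lemma 1 forces $\ell_{C\epsilon}(g)=4$. If $k=4$, the functions $h(\Sigma)$, $h(\Sigma+4)$ and $h(-\Sigma)$ indicate that $|x|$ is congruent modulo 4 to $0$, $2$ and $n$ respectively. So Lemma 7 applies when $n\equiv2\pmod4$, and otherwise the slack is again 4.

When the slack is 4, Lemma 2 gives $D\le5$. In the proof of Lemma 3 the players need only announce their sums modulo $2k$. This removes the logarithm and gives $\Omega(n)$. The consistency test in the proof of Theorem 4 uses $O(n)$ queries.

(c) Here $\rho(d)=O(|d|/\sqrt n)+o(1)$ for $|d|\le\sqrt n$, so the slack is $\Omega(\sqrt n)$ and Theorem 4 applies.

(d) For majority and $4\le|d|\le\sqrt n$, we have $\rho(d)=\Theta(|d|/\sqrt n)$ and $\bar\rho(d)=\Omega(1)$. So $\ell_{C\epsilon}=O(\epsilon\sqrt n)$, and Theorem 3 applies. □

## 5 Conclusion

For every symmetric function, testing its reorientations costs about $n/\ell^2$ queries, which is the cost of finding a single variable heavy enough to matter. Majority lies at the easy end because its threshold can move by $\Omega(\epsilon\sqrt n)$ with little effect. Monotonicity plays no role.

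Our bounds leave a $\mathrm{poly}(\log n,1/\epsilon)$ gap, so they do not identify exactly which symmetric functions have constant-query testers. The algorithm of Theorem 5 comes from the minimax theorem and we make no claim about its running time, so a time-efficient version remains open. It would also be interesting to find the parameter that governs nonadaptive testing, which by [18] cannot be the slack alone.
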